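# Tight Sample Complexity for Server Pricing with Arbitrary Job Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server sells time to jobs that arrive one per step, each with a private length, value and maximum delay. Boodaghians, Fusco, Leonardi, Mansour and Mehta showed that, under a hazard-rate assumption, a near-optimal truthful posted-price policy can be learned from a number of purchase decisions polynomial in the size of the support. We remove the assumption and determine the sample complexity up to logarithmic factors. For values in $[0,1]$ and $m$ possible lengths, $\tilde O(\min\{m,1/\varepsilon\}/\varepsilon^3)$ decisions suffice to compute, in polynomial time, a truthful policy that loses at most $\varepsilon$ per step. The bound is independent of the horizon, the maximum length and the number of values, and is polylogarithmic in the maximum delay. A matching lower bound holds even under the hazard-rate assumption. In particular, the worst-case rate is $\tilde\Theta(\varepsilon^{-4})$.

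## 1 Introduction

A seller of server time must decide how much revenue today justifies a longer backlog tomorrow. She also has to learn her market from limited evidence, since a customer who walks away does not say whether the price or the wait was to blame.

Boodaghians, Fusco, Leonardi, Mansour and Mehta [1] gave a model that captures both difficulties. At each step the seller announces the current delay and a price for each job length. A job drawn from a fixed distribution then buys an interval or leaves. Their main theorem says that a near-optimal truthful policy can be learned from such decisions and computed efficiently.

That theorem has two limitations. It requires values to increase with length in the hazard-rate order (Assumption 1 below). Its sample size is also polynomial in a parameter $\mathbb K$ that bounds the number of server states and values, so the cost of learning grows quickly as lengths and deadlines become more varied.

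**Question.** How many purchase decisions are needed to learn to price a server, if nothing is assumed about the jobs?

We answer this question up to logarithmic factors. The seller does not need a good estimate of demand at every length, price and delay. She needs only a small total error along every *monotone* menu, and an entire such menu can be tested at once. Our algorithm repeatedly tests the menu and delay about which it knows least. Each test resolves a definite amount of probability mass, so few tests are needed.

### 1.1 Summary of Results

Values lie in $[0,1]$, $\mathcal L$ is the set of lengths, and $\varepsilon$ is the revenue loss per step.

1. For every known distribution with finite support, an exactly optimal truthful posted-price policy for $T$ steps can be computed in time $O(T\mathbb K^3)$ (Theorem 3). This is the running time of [1, Theorem 5], without its assumption.

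2. For every unknown distribution, $\tilde O(\min\{|\mathcal L|,1/\varepsilon\}/\varepsilon^3)$ samples give a truthful policy that is near-optimal in expectation and in realized revenue. The same samples serve all horizons and discount factors (Theorems 9 and 10). For comparison, the analysis of [1] needs Assumption 1 and uses $\tilde O(\mathbb K^4/\varepsilon^2)$ samples for discrete values, or $\tilde O(\mathbb K^3/\varepsilon^3)$ for continuous values.

3. In the worst case, $\Omega(\min\{|\mathcal L|,1/\varepsilon\}/\varepsilon^3)$ samples are necessary (Theorem 11). This holds under Assumption 1, with values uniform and independent of lengths, even if the seller keeps learning while she sells.

References to statements of [1] follow its arXiv version. Theorem 9 there prints a sample size proportional to $T/\varepsilon_{\rm tot}^2$ for total error $\varepsilon_{\rm tot}$, whereas its Lemma 7 and Hoeffding's inequality give $T^2/\varepsilon_{\rm tot}^2$. The comparison above is computed from that lemma with $\varepsilon_{\rm tot}=\varepsilon T$.

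### 1.2 Related Work

The model, the sampling protocol and the formulation as a Markov decision process (MDP) come from [1]. So do the ideas of proving the value function monotone and of using a martingale to control realized revenue. Kash, Key and Suksompong [2] study simple cloud prices for known distributions. Emek et al. [3] obtain vanishing regret for job pricing against a given collection of policies. Chen, Hong and Liu [4] learn threshold prices from a finite price set in a birth–death queue, with regret independent of the largest threshold. General sample bounds for MDPs [5] grow linearly with the number of state–action pairs.

For a single price and an arbitrary value distribution, $\tilde\Theta(\varepsilon^{-3})$ purchase decisions are necessary and sufficient [6, 7]. The closest technique to ours is that of Castiglioni, Lunghi and Marchesi [8], who learn a distribution function of fixed dimension on a grid from $\tilde O(\varepsilon^{-3})$ one-bit queries. We borrow their dyadic decomposition and their observation that few boxes can carry much mass. Adaptive estimation of families of monotone functions also appears in [9].

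A menu, however, cuts out a staircase with many corners, and the errors at the corners add up. Treating $M$ equally likely groups of lengths one at a time uses only a $1/M$ fraction of the jobs, which leads to order $M^2/\varepsilon^3$ samples. Our refinement along whole menus achieves the optimal $M/\varepsilon^3$.

Several other ingredients are standard. Dynamic programming over monotone prices is used for a single buyer in [10], and opportunity costs are a basic tool of revenue management [11]. Our discounted algorithm keeps its iterates monotone, as in [12]. The lower bound uses Assouad's method [13] to hide a function that is monotone in two variables, as in bivariate isotonic regression [14].

### 1.3 Structure of the Paper

Section 2 sets up the model. Section 3 treats known distributions and concentration of revenue. Section 4 gives the learning algorithm, the main theorems and the lower bound, and Section 5 concludes. Deferred proofs are in Appendices A and B.

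## 2 Model

**Notation.** A job is a triple $(L,V,D)$ drawn from a distribution $Q$, independently across jobs. The length $L$ lies in a known finite set $\mathcal L$ of positive integers with maximum $\mathbb L$. The maximum delay $D$ lies in $\{0,\dots,\mathbb D\}$ for a known $\mathbb D$, and the value $V$ lies in $[0,1]$. The three may be arbitrarily correlated.

Put $\mathbb K=\mathbb D+\mathbb L$, or $\mathbb K=\max\{\mathbb D+\mathbb L,|\mathcal V|\}$ when $V$ has a known finite support $\mathcal V$. We write $\Delta=\lceil\log_2(\mathbb D+2)\rceil$, $x_+=\max\{x,0\}$, $s^-=(s-1)_+$, and $\vee$ for the pointwise maximum. Running times count arithmetic operations.

**Price Menus.** The state $s\in\mathcal S=\{0,\dots,\mathbb D+\mathbb L\}$ is the delay until the server is free. A menu is a map $\pi:\mathcal L\to[0,\infty]$, and its *effective prices* are $\bar\pi(\ell)=\min_{\ell'\ge\ell}\pi(\ell')$.

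A job accepts if $V\ge\bar\pi(L)$ and $D\ge s$. It then pays $\bar\pi(L)$ for the shortest length $\ell'\ge L$ offered at that price, and the state becomes $s+\ell'-1$. Otherwise the state becomes $s^-$. A non-decreasing menu is called *monotone*. Monotone menus are truthful, since an accepting job buys its own length.

**Revenue Objective.** A policy chooses a menu at each step, possibly using the history and randomness. Let $S_t$ be the state and $\mathsf{Rev}_t$ the payment at step $t$, and define
$$\mathsf{CmlRev}=\sum_{0\le t<T}\gamma^t\,\mathsf{Rev}_t .$$
The finite horizon has $T<\infty$ and $\gamma=1$. The discounted horizon has $T=\infty$ and $0<\gamma<1$. In the finite horizon, $U^*_t(s)$ is the supremum over all policies of the expected revenue from step $t$ onward, starting in state $s$.

**Samples.** As in [1, Section 4.2], the seller takes a sample by showing a menu and a declared delay of her choice to a fresh job. She sees only the length bought, if any. Her choices may depend on earlier samples. On a live server, clearing an accepted job takes up to $\mathbb L$ steps per sample, as it does in [1].

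The following condition from [1] appears here only in the lower bound.

**Assumption 1.** *For all $s$ and $0\le\mu<\mu'$, the ratio $\mathbb P[V\ge\mu',D\ge s\mid L=\ell]\,/\,\mathbb P[V\ge\mu,D\ge s\mid L=\ell]$, where defined, is non-decreasing in $\ell$.*

## 3 Bayes-optimal Strategies for Arbitrary Distributions

### 3.1 Opportunity Costs

A *cost* is a non-decreasing function $c:\mathcal L\to[0,\infty)$. For a monotone menu $\pi$, define
$$G_s(\pi,c)=\mathbb E\big[(\pi(L)-c(L))_+\,\mathbf 1\{V\ge\pi(L),\,D\ge s\}\big],\qquad \Gamma_s(c)=\sup_{\pi\text{ monotone}}G_s(\pi,c).$$
The integrand is zero when the job declines. Capping prices at $1$ cannot decrease $G_s$, and $0\le\Gamma_s\le1$.

Let $W:\mathcal S\to\mathbb R$ be non-increasing, and extend it beyond $\mathcal S$ by its last value. It induces the costs and the operator
$$c^W_s(\ell)=W(s^-)-W(s+\ell-1),\qquad (\mathcal BW)(s)=W(s^-)+\Gamma_s(c_s^W).$$

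**Lemma 1.** *Let $W$ be non-increasing and $c=c^W_s$. For one step from state $s$ to state $S'$, put $Z=\mathsf{Rev}+W(S')-W(s^-)$.*

1. *If any menu $\pi$ is posted, then $Z\le Z^+$ for a random variable $Z^+\in[0,1]$ with mean $G_s(\bar\pi,c)$.*
2. *If $\pi$ is monotone, so is $\pi\vee c$. If $\pi\vee c$ is posted, then $Z\in[0,1]$ and $\mathbb E Z=G_s(\pi,c)$.*
3. *$\mathcal BW$ is non-increasing. If $W'$ is non-increasing and $W\le W'+x$ for a constant $x$, then $\mathcal BW\le\mathcal BW'+x$.*

The proof is in Appendix A.1. Parts 1 and 2 show that $\mathcal B$ is the Bellman operator of the MDP over *all* menus. Backward induction [15] therefore gives $U^*_T=0$ and $U^*_t=\mathcal BU^*_{t+1}$. Part 2 also explains why the horizon will not enter our sample bounds. Once prices are raised to cover opportunity costs, the net gain from a step lies in $[0,1]$.

### 3.2 Computing the Optimal Policy

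Call a non-decreasing integer sequence $(j_1,\dots,j_M)$ a *chain*.

**Lemma 2.** *Given reals $w(a,j)$ for $1\le a\le M$ and $0\le j<k$, a chain maximizing $\sum_a w(a,j_a)$ can be found in time $O(Mk)$.*

*Proof.* Let $A(a,j)$ be the optimum for the first $a$ terms subject to $j_a\le j$. Then $A(a,j)=\max\{A(a,j-1),\,A(a-1,j)+w(a,j)\}$, with $A(0,j)=0$ and $A(a,-1)=-\infty$. ∎

**Theorem 3.** *For every known $Q$ with finite value support $\mathcal V$, a monotone policy that is optimal among all policies for horizon $T$ can be computed in time $O(T\mathbb K^3)$.*

*Proof.* Round each price of a monotone menu up to the next element of $\mathcal V$, or replace it by $\max\mathcal V$ if there is none. The menu stays monotone and $G_s$ does not decrease. Hence Lemma 2 finds a maximizer $\pi$ of $G_s(\cdot,c)$ in time $O(|\mathcal L||\mathcal V|)$. The required tail probabilities are computed once, in time $O(\mathbb K^3)$. For $t=T-1,\dots,0$ and each $s$, take $c=c_s^{U^*_{t+1}}$ and post $\pi\vee c$. By Lemma 1 this attains $U_t^*(s)$. ∎

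### 3.3 Concentration Bounds on Revenue

Two-sided concentration for every monotone policy is stated in [1, Theorem 6], but it fails in that generality. Let $V=1$ and $D=0$, and let $L=T$ with probability $1/T$ and $L=1$ otherwise. At the constant price $1$, sales stop after the first long job, so revenue fluctuates by order $T$. We use two one-sided bounds instead.

Consider a uniformly bounded sequence $(W_t)$ of non-increasing functions, with $W_T=0$ if $T<\infty$. Write $c_{t,s}=c_s^{\gamma W_{t+1}}$. The sequence is an *upper certificate* if $W_t\ge\mathcal B(\gamma W_{t+1})$ for all $t<T$. It is a *lower certificate* if it comes with monotone menus $\pi_{t,s}$ such that
$$W_t(s)\le\gamma W_{t+1}(s^-)+G_s(\pi_{t,s},c_{t,s})\qquad\text{for all }t<T,\ s\in\mathcal S .$$
The *policy of a lower certificate* posts the monotone menu $\pi_{t,s}\vee c_{t,s}$.

**Lemma 4.** *Fix an initial state $s$, and let $x=\sqrt{\tfrac12\ln(1/\delta)\sum_{t<T}\gamma^{2t}}$.*

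1. *Given an upper certificate, every policy has $\mathbb E\,\mathsf{CmlRev}\le W_0(s)$, and $\mathsf{CmlRev}\le W_0(s)+x$ with probability at least $1-\delta$.*
2. *The policy of a lower certificate has $\mathbb E\,\mathsf{CmlRev}\ge W_0(s)$, and $\mathsf{CmlRev}\ge W_0(s)-x$ with probability at least $1-\delta$.*

The proof is in Appendix A.2.

## 4 Pricing with an Unknown Distribution

### 4.1 Robustness to Approximate Menus

An *$\varepsilon$-oracle* takes a state $s$ and a cost $c$. It returns a monotone menu $\pi$ and a number $g$ with
$$\Gamma_s(c)-\varepsilon\le g\le G_s(\pi,c).$$
This is all the knowledge of $Q$ that the seller needs.

**Lemma 5.** *Suppose an $\varepsilon$-oracle is available, where $0<\varepsilon<1$.*

1. *In the finite horizon, $T|\mathcal S|$ calls produce a lower certificate $(W_t)$ such that $(W_t+\varepsilon(T-t))$ is an upper certificate.*
2. *In the discounted horizon, $O(|\mathcal S|^2/(\varepsilon(1-\gamma)))$ calls produce a time-independent lower certificate $W$, with time-independent menus, such that $W+3\varepsilon/(1-\gamma)$ is an upper certificate.*

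To build an oracle, put $\xi=\varepsilon/5$. Let $k=2^h$ be the least power of two that is at least $1/\xi$. Use the prices $v_j=j/k$ for $0\le j<k$, and set $v_k=\infty$.

Call a partition of $\mathcal L$ into consecutive classes $C_1<\dots<C_M$ *fine* if every class is a singleton or has probability at most $\xi$. Define
$$F_a(j,s)=\mathbb P[L\in C_a,\ V\ge v_j,\ D\ge s].$$

**Lemma 6.** *Suppose the partition is fine and the estimates $\hat F$ satisfy*
$$\sum_{a=1}^M\big|\hat F_a(j_a,s)-F_a(j_a,s)\big|\le\xi\quad\text{for every }s\in\mathcal S\text{ and every chain in }\{0,\dots,k-1\}.\tag{1}$$
*Then they give an $\varepsilon$-oracle that runs in time $O(|\mathcal L|+Mk)$.*

Both lemmas are proved in Appendix A.3.

### 4.2 Learning Along Monotone Menus

We obtain (1) by treating each dyadic scale of values separately. Put $\eta=\xi/(h+1)$ and fix a level $i\in\{0,\dots,h\}$. For $0\le u<2^{h-i}$, define
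$$f_{a,u}(s)=F_a(2^iu,s)-F_a(2^i(u+1),s).$$
This is the probability that a job is in class $a$, has its value in the $u$-th block, and tolerates delay $s$. Thus $f_{a,u}$ is non-increasing, $f_{a,u}(2^\Delta)=0$, and $\sum_{a,u}f_{a,u}(0)=1$.

**Sampling Procedure.** To *measure* a chain $(u_a)$ at delay $s$, declare delay $s$ and post two menus, $N$ times each. The first charges $v_{2^iu_a}$ on $C_a$, and the second charges $v_{2^i(u_a+1)}$. Both are monotone. For every $a$, record the difference between the two frequencies of purchases in $C_a$ as $\tilde f_{a,u_a}(s)$, replacing any earlier record. The number $N$ is fixed in Appendix A.4.

For each pair $(a,u)$, the algorithm keeps a partition $\mathcal P_{a,u}$ of the integers in $[0,2^\Delta)$ into dyadic intervals, with a record at every endpoint. If $s\in[x,y)\in\mathcal P_{a,u}$, the current estimate and its *width* are
$$\hat f_{a,u}(s)=\tilde f_{a,u}(x),\qquad w_{a,u}(s)=\big(\tilde f_{a,u}(x)-\tilde f_{a,u}(y)\big)\mathbf 1\{y-x>1\}.$$

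> **Algorithm 1** (level $i$).
>
> 1. Set every $\mathcal P_{a,u}=\{[0,2^\Delta)\}$ and $\tilde f_{a,u}(2^\Delta)=0$. Measure each constant chain at delay $0$.
> 2. Use Lemma 2 for each $s<2^\Delta$ to find a delay $s$ and a chain $(u_a)$ that maximize $\sum_a w_{a,u_a}(s)$.
> 3. If the maximum is at most $\eta/2$, return $\hat f$.
> 4. Otherwise *refine*. Take the midpoints of the $\Delta$ dyadic subintervals of $[0,2^\Delta)$ that contain $s$ and have length at least $2$. Measure $(u_a)$ at these delays, and cut every $\mathcal P_{a,u_a}$ at them. Go to step 2.

**Lemma 7.** *Suppose every record for class $a$ has error at most $r_a$, where $\sum_ar_a\le\eta/8$. Then Algorithm 1 enters step 4 at most $4\Delta/\eta$ times. Its output satisfies $\sum_a|\hat f_{a,u_a}(s)-f_{a,u_a}(s)|\le\eta$ for every chain and every $s<2^\Delta$.*

*Proof.* Whenever a dyadic interval is bisected, so are all its ancestors. The partitions therefore remain dyadic. Define $w^*$ like $w$, with $f$ in place of $\tilde f$. Then $|w_{a,u}-w^*_{a,u}|\le2r_a$.

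Let $s\in[x,y)\in\mathcal P_{a,u}$. We have $f_{a,u}(x)\ge f_{a,u}(s)\ge f_{a,u}(y)$, and $s=x$ if $y-x=1$. Hence
$$|\hat f_{a,u}(s)-f_{a,u}(s)|\le r_a+w^*_{a,u}(s)\le3r_a+w_{a,u}(s).$$
At termination, the sum along any chain is at most $3\eta/8+\eta/2\le\eta$.

To count refinements, consider the potential
$$\Phi=\sum_{a,u}\ \sum_{[x,y)\in\mathcal P_{a,u}}\big(f_{a,u}(x)-f_{a,u}(y)\big)\log_2(y-x).$$
It starts at $\Delta$ and is never negative. In each $\mathcal P_{a,u_a}$, a refinement cuts the interval containing $s$, unless it is a singleton, into pieces at most half as long. So $\Phi$ drops by at least $\sum_aw^*_{a,u_a}(s)>\eta/2-\eta/4=\eta/4$. ∎

Combining the $h+1$ levels gives the following lemma, proved in Appendix A.4.

**Lemma 8.** *Let $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that posts only monotone menus, takes at most*
$$n=O\!\left(\frac{\min\{|\mathcal L|,1/\varepsilon\}}{\varepsilon^3}\;\Delta^2\,\log^4\frac1\varepsilon\;\log\frac{\Delta}{\varepsilon\delta}\right)\tag{2}$$
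*samples in total, and for every $Q$ produces an $\varepsilon$-oracle with probability at least $1-\delta$. Its running time is polynomial in $\mathbb K$, $1/\varepsilon$ and $\log(1/\delta)$.*

*If $V$ has a known finite support $\mathcal V$, then $\tilde O(\min\{|\mathcal L|,1/\varepsilon\}\,|\mathcal V|(\mathbb D+1)/\varepsilon^2)$ samples also suffice.*

The second bound is at most $\tilde O(\mathbb K^3/\varepsilon^2)$, so the improvement over [1] persists when $\varepsilon$ is very small.

### 4.3 Performance of the Learned Policy

**Theorem 9 (Finite Horizon).** *Let $Q$ be any job distribution, let $\varepsilon,\delta\in(0,1/2)$, and take $n$ samples as in (2). With probability at least $1-\delta$ over the samples, the following holds for every $T$. In further time $O(T\mathbb K^2/\varepsilon)$ one can compute a deterministic monotone policy $\hat\pi$ such that, from every initial state $s$:*

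1. *the expected revenue of $\hat\pi$ is at least $U^*_0(s)-\varepsilon T$;*
2. *for any policy $\pi$, with probability at least $1-\delta$ over the run,*
$$\mathsf{CmlRev}(\hat\pi)\ge\mathsf{CmlRev}(\pi)-\sqrt{2T\ln(2/\delta)}-\varepsilon T.$$

*Proof.* Condition on the success event of Lemma 8, which does not involve $T$. Let $\hat\pi$ be the policy of the lower certificate from Lemma 5. Each of the $T|\mathcal S|$ oracle calls takes time $O(\mathbb K/\varepsilon)$. The two certificates differ by $\varepsilon T$ at time $0$, so Lemma 4 gives the first claim. For the second, apply part 1 of Lemma 4 to $\pi$ and part 2 to $\hat\pi$, each with failure probability $\delta/2$. ∎

**Theorem 10 (Discounted Horizon).** *On the same event, for every $\gamma\in(0,1)$, a stationary deterministic monotone policy $\hat\pi$ can be computed in time polynomial in $\mathbb K$, $1/\varepsilon$ and $1/(1-\gamma)$. From every state, its expected revenue is within $3\varepsilon/(1-\gamma)$ of optimal. For any policy $\pi$, with probability at least $1-\delta$,*
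$$\mathsf{CmlRev}(\hat\pi)\ge\mathsf{CmlRev}(\pi)-\sqrt{\frac{2\ln(2/\delta)}{1-\gamma^2}}-\frac{3\varepsilon}{1-\gamma}.$$

*Proof.* Repeat the previous proof with part 2 of Lemma 5. ∎

### 4.4 A Matching Lower Bound

Let $c_0=2\cdot10^{-10}$. We have not optimized this constant.

**Theorem 11.** *Let $\varepsilon>0$, and let $m$ and $T$ be integers with $1\le m\le c_0/\varepsilon$ and $T\ge1/\varepsilon$. There is a finite family of distributions, with $|\mathcal L|=m$, $\mathbb L=81m$ and $\mathbb D=160mT$, that has the following properties.*

1. *Each member satisfies Assumption 1, and has $L$ and $V$ independent and uniform.*
2. *Suppose an algorithm takes at most $n$ samples and then runs the server for $T$ steps from state $0$, with any policy. If its expected revenue is at least $U_0^*(0)-\varepsilon T$ on every member, then*
$$n+T>2000\,m\lfloor c_0/\varepsilon\rfloor^3 .$$

In the construction, a job tolerates delay $s$ exactly when its value reaches a hidden threshold $\tau(L,s)$, and this threshold is the best price. The threshold encodes order $m/\varepsilon$ independent bits, while one sample carries $O(\varepsilon^2)$ information about them. A good policy must make many sales, and the resulting backlog takes it through the states where these bits matter. Appendix B gives the full proof.

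Taking $T=\lceil1/\varepsilon\rceil$ gives $n=\Omega(m/\varepsilon^3)$ as $\varepsilon\to0$, which is $\Omega(\varepsilon^{-4})$ for the largest allowed $m$. On these instances $\Delta=O(\log(1/\varepsilon))$. Theorem 9, with accuracy and failure probability $\varepsilon/2$, is therefore optimal up to a factor polylogarithmic in $1/\varepsilon$.

**Corollary 12.** *For large $T$ and $m\le T^{1/4}$, every seller with no prior samples loses at least $c_0m^{1/3}T^{2/3}$ in expectation against $U_0^*(0)$ on some instance with $m$ lengths. In particular, the worst-case regret is $\Omega(T^{3/4})$.*

*Proof.* Apply Theorem 11 with $n=0$ and $\varepsilon=c_0(m/T)^{1/3}$. The conditions on $m$ and $T$ hold, and $2000m\lfloor c_0/\varepsilon\rfloor^3\ge250T$. So the revenue guarantee fails on some member. ∎

## 5 Conclusions and Future Work

Optimal truthful posted prices for a server can be computed and learned without distributional assumptions. In the worst case, learning costs about $\varepsilon^{-3}$ samples per job length, and stops growing once there are about $1/\varepsilon$ lengths.

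**Future Work.** We have not determined the exact logarithmic factors, or the optimal dependence on the support sizes when these are fixed and $\varepsilon\to0$. Our upper bounds, like those of [1], do not charge for revenue lost while sampling. Whether the rate in Corollary 12 can be attained, with only logarithmic dependence on $\mathbb K$, remains open.

## A Detailed Proofs

### A.1 Opportunity Costs

**Proof of Lemma 1.** For part 1, a declining job gives $Z=0$. A job that buys $\ell'\ge L$ gives $Z=\bar\pi(L)-c(\ell')\le\bar\pi(L)-c(L)$. Take $Z^+$ to be the integrand of $G_s(\bar\pi,c)$. It lies in $[0,1]$, because $c\ge0$ and an accepted price is at most $1$.

For part 2, the maximum of two monotone functions is monotone. Posting it gives
$$Z=(\pi(L)-c(L))_+\,\mathbf 1\{V\ge\pi(L)\vee c(L),\ D\ge s\}.$$
Where the first factor is positive, $\pi\vee c=\pi$. So $Z$ is the integrand of $G_s(\pi,c)$.

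For part 3, the first two parts give $(\mathcal BW)(s)=\sup\mathbb E[\mathsf{Rev}+W(S')]$, whether the supremum is over all menus or only monotone ones. This proves the comparison with $W'$. Now post a monotone $\pi$ in state $s+1$. Since $W(s+L)\le W(s+L-1)$ and $W(s)\le W(s^-)$,
$$\mathsf{Rev}+W(S')\le W(s^-)+(\pi(L)-c_s^W(L))\,\mathbf 1\{V\ge\pi(L),\ D\ge s+1\}.$$
The right side has mean at most $W(s^-)+G_s(\pi,c^W_s)\le(\mathcal BW)(s)$. Hence $(\mathcal BW)(s+1)\le(\mathcal BW)(s)$. ∎

### A.2 Concentration Bounds

**Proof of Lemma 4.** Put
$$Z_t=\mathsf{Rev}_t+\gamma W_{t+1}(S_{t+1})-\gamma W_{t+1}(S_t^-),\qquad z_t=W_t(S_t)-\gamma W_{t+1}(S_t^-).$$
Telescoping gives
$$\mathsf{CmlRev}-W_0(s)=\sum_{t<T}\gamma^t(Z_t-z_t).\tag{3}$$
Let $\mathbb E_t$ condition on the past and on the menu posted at step $t$.

For an upper certificate, Lemma 1 gives $Z_t\le Z_t^+\in[0,1]$ and $\mathbb E_tZ_t^+\le z_t$. So (3) is at most $\sum_t\gamma^t(Z_t^+-\mathbb E_tZ_t^+)$.

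For the policy of a lower certificate, Lemma 1 gives $Z_t\in[0,1]$ and $\mathbb E_tZ_t\ge z_t$. So (3) is at least $\sum_t\gamma^t(Z_t-\mathbb E_tZ_t)$.

Both bounds are sums of martingale differences whose $t$-th term lies in a predictable interval of length $\gamma^t$. They have mean zero. By the Azuma–Hoeffding inequality, each one-sided deviation of size $x$ has probability at most $\exp(-2x^2/\sum_t\gamma^{2t})=\delta$. When $T=\infty$, the underlying exponential moment bound passes to the limit by bounded convergence. ∎

### A.3 Robustness

**Proof of Lemma 5.** For non-increasing $W$, let $(\pi_s,g_s)$ be the oracle's answer to $(s,c_s^W)$, and define
$$(\hat{\mathcal B}W)(s)=\min_{r\le s}\big(W(r^-)+g_r\big).$$
This function is non-increasing. Since $\mathcal BW$ is also non-increasing,
$$(\mathcal BW)(s)-\varepsilon\ \le\ (\hat{\mathcal B}W)(s)\ \le\ W(s^-)+G_s(\pi_s,c_s^W)\ \le\ (\mathcal BW)(s).\tag{4}$$

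For part 1, set $W_T=0$ and $W_t=\hat{\mathcal B}W_{t+1}$. The middle inequality of (4) makes this a lower certificate. The first inequality gives $\mathcal B(W_{t+1}+\varepsilon(T-t-1))\le W_t+\varepsilon(T-t)$, as required.

For part 2, start from $Y=0$. While $\hat{\mathcal B}(\gamma Y)$ exceeds $Y+\varepsilon$ at some state, replace $Y$ by $Y'=Y\vee\hat{\mathcal B}(\gamma Y)$. All iterates are non-increasing in the state. The inequality $Y\le\mathcal B(\gamma Y)$ holds initially, and it is preserved because $Y'\le\mathcal B(\gamma Y)\le\mathcal B(\gamma Y')$. It implies $\max Y\le\gamma\max Y+1$, so $Y\le1/(1-\gamma)$. Each update lowers no coordinate and raises one by more than $\varepsilon$. There are thus at most $|\mathcal S|/(\varepsilon(1-\gamma))$ updates.

At termination, (4) gives $\mathcal B(\gamma Y)\le Y+2\varepsilon$. So $Y+2\varepsilon/(1-\gamma)$ is an upper certificate. For the last menus returned by the oracle, (4) also gives
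$$Y(s)\le\mathcal B(\gamma Y)(s)\le\gamma Y(s^-)+G_s(\pi_s,c_s^{\gamma Y})+\varepsilon .$$
Adding a constant to $Y$ does not change its costs. Hence $W=Y-\varepsilon/(1-\gamma)$ is a lower certificate. ∎

**Proof of Lemma 6.** Given $(s,c)$, let $c'=\min\{c,1\}$ and $c_a=\max_{\ell\in C_a}c'(\ell)$. For a chain $j$, put
$$H(j)=\sum_a(v_{j_a}-c_a)_+\,F_a(j_a,s),$$
and define $\hat H$ in the same way from $\hat F$. By (1), $|H-\hat H|\le\xi$ on all chains. Use Lemma 2 to find a maximizer $\hat\jmath$ of $\hat H$. Return the menu $\hat\pi$ that charges $v_{\hat\jmath_a}$ on $C_a$, together with $g=\hat H(\hat\jmath)-\xi$.

For $p\le1$ we have $(p-c)_+=(p-c')_+$. Therefore $g\le H(\hat\jmath)\le G_s(\hat\pi,c)$.

Now take any monotone $\pi\le1$. Let $v_{j_a}$ be the largest grid price not above $\pi(\min C_a)$, so that $j$ is a chain. A job of length $\ell\in C_a$ that accepts $\pi$ also accepts $v_{j_a}$, and
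$$(\pi(\ell)-c(\ell))_+\le(v_{j_a}-c_a)_++\xi+\operatorname{osc}_a\pi+\operatorname{osc}_ac' .$$
Here $\operatorname{osc}_a$ is the maximum minus the minimum over $C_a$. Both $\pi$ and $c'$ are monotone with values in $[0,1]$, so the oscillations of each sum to at most $1$. They vanish on singletons, and every other class has probability at most $\xi$. Taking expectations,
$$G_s(\pi,c)\le H(j)+3\xi\le\hat H(\hat\jmath)+4\xi=g+\varepsilon.\qquad∎$$

### A.4 Learning from Samples

**Proof of Lemma 8.**

*The classes.* Post the zero menu with delay $0$ to $n_0=\lceil8\xi^{-2}\ln(4/\delta)\rceil$ jobs. Every job reveals its length. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the empirical distribution function has uniform error above $x$ with probability at most $2e^{-2n_0x^2}$. So its error is at most $\xi/4$ with probability at least $1-\delta/2$.

For each positive multiple of $\xi/2$ up to $1$, mark the first length at which the empirical distribution function reaches it. The classes are the marked singletons and the maximal runs of unmarked lengths. A run has empirical mass at most $\xi/2$, and hence true mass at most $\xi$ on the event above. The partition is then fine, and in all cases $M\le\min\{|\mathcal L|,\,4/\xi+1\}$.

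*The measurements.* Run Algorithm 1 on each level $i=0,\dots,h$. Abort, with arbitrary estimates, if a level is about to exceed $4\Delta/\eta$ refinements. The total number of measurements is at most
$$R=2k+4(h+1)\Delta^2/\eta .$$
Set $\lambda=\ln(8MR/\delta)$ and $N=\lceil1024M\lambda/\eta^2\rceil$, and let $q_a=\mathbb P[L\in C_a]$.

Consider an event of probability at most $q_a$. By Bernstein's inequality, its frequency in $N$ independent trials has error at most $\sqrt{2q_a\lambda/N}+\lambda/N$, except with probability $2e^{-\lambda}$. Each measurement uses fresh jobs, so this applies conditionally on the past. Take a union bound over the measurements, their two menus and the $M$ classes. With probability at least $1-\delta/2$, every record for class $a$ has error at most
$$r_a=2\sqrt{2q_a\lambda/N}+2\lambda/N .$$
By Cauchy–Schwarz, $\sum_ar_a\le2\sqrt{2M\lambda/N}+2M\lambda/N\le\eta/8$. Lemma 7 therefore applies. Its bound on each drop of $\Phi$ uses only records made before that refinement, so no abort occurs. The number of samples is at most $n_0+2NR=O(M\lambda(h+1)^4\Delta^2/\xi^3)$, which is (2).

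*Combining the levels.* For $0\le j<k$, let $j^{(i)}=2^i\lceil j/2^i\rceil$ for $0\le i\le h$, and let $j^{(h+1)}=k$. Then $j^{(0)}=j$ and $j^{(i+1)}-j^{(i)}\in\{0,2^i\}$. Put $u_i(j)=\min\{\lceil j/2^i\rceil,\,2^{h-i}-1\}$. Since $F_a(k,s)=0$, telescoping gives
$$F_a(j,s)=\sum_{i=0}^h\mathbf 1\{j^{(i+1)}>j^{(i)}\}\;f^{(i)}_{a,u_i(j)}(s),$$
where $f^{(i)}$ denotes the functions at level $i$. Define $\hat F$ by the same formula with $\hat f^{(i)}$ for $s\le\mathbb D$, and set it to zero for $s>\mathbb D$.

Each $u_i$ is non-decreasing, so it maps chains to chains. By Lemma 7, the error along any chain is at most $(h+1)\eta=\xi$. This is (1), and Lemma 6 supplies the oracle. Each execution of step 2 solves $2^\Delta=O(\mathbb D+1)$ instances of Lemma 2, so the running time is polynomial.

*Finite supports.* Keep the same classes and use $\mathcal V$ as the price grid. Post every constant menu at every delay $s\le\mathbb D$, each $\lceil1024M\lambda'/\xi^2\rceil$ times, where $\lambda'=\ln(4M|\mathcal V|(\mathbb D+1)/\delta)$. The same Bernstein and Cauchy–Schwarz bounds show that the observed frequencies satisfy (1) with probability at least $1-\delta/2$. In the proof of Lemma 6, round $\pi(\min C_a)$ as in Theorem 3. Every job in $C_a$ that accepts $\pi$ then has $V\ge v_{j_a}\ge\pi(\min C_a)$, and the rest of that proof is unchanged. ∎

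## B Proof of the Lower Bound

### B.1 The Distributions

Set
$$J=\lfloor c_0/\varepsilon\rfloor,\qquad\alpha=\frac1{4000J},\qquad\Lambda=80m,\qquad w=\Big\lfloor\frac T{240J}\Big\rfloor,\qquad P=2\Lambda w .$$
Then $m\le J$ and $T\ge240J$, so $w\ge T/(480J)$. The lengths are $\Lambda+a$ for $a=1,\dots,m$, and we index menus by $a$. We have $\mathbb D=2\Lambda T$. Every length is at most $2\Lambda$, so $S_t\le2\Lambda t$ under every policy started in state $0$.

Define a rescaled state and a trapezoidal bump by
$$y(s)=\min\{3J,\ (s-T)_+/P\},\qquad\psi(y)=\big(\min\{y,\,1,\,3-y\}\big)_+ .$$
For a binary array $\theta=(\theta_{ab})$ with $1\le a\le m$ and $0\le b<J$, let $\tau(a,0)=0$ and
$$\tau(a,s)=\frac34+\alpha\Big(a+y(s)+\sum_b\theta_{ab}\,\psi(y(s)-3b)\Big)\qquad(1\le s\le\mathbb D).$$
At most one bump is nonzero at any $s$, and $\psi$ is $1$-Lipschitz with values in $[0,1]$. Hence $\tau$ is non-decreasing in both arguments, and for $s\ge1$,
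$$\tfrac34\le\tau(a,s)\le\tfrac78,\qquad\tau(a,s+1)-\tau(a,s)\le\beta:=2\alpha/P\quad\text{if }s<\mathbb D .$$

Under $Q_\theta$, draw $a$ uniformly and $V$ uniformly on $[0,1]$, independently. Set $L=\Lambda+a$ and $D=\max\{s\le\mathbb D:\tau(a,s)\le V\}$. Then, for $\mu\in[0,1]$ and $s\le\mathbb D$,
$$\mathbb P[V\ge\mu,\ D\ge s\mid L=\Lambda+a]=1-\max\{\mu,\tau(a,s)\}.\tag{5}$$
As a function of $\tau$, the ratio in Assumption 1 is constant for $\tau\le\mu$, equals $(1-\mu')_+/(1-\tau)$ for $\mu\le\tau\le\mu'$, and equals $1$ for $\tau\ge\mu'$. It is non-decreasing in $\tau$, and hence in the length. This proves part 1 of Theorem 11.

### B.2 The Loss from a Wrong Price

**Lemma 13.** *If $t<T$ and $T<s\le2\Lambda t$, then $c_s^{U^*_{t+1}}(\ell)\le1/4$ for all $\ell\in\mathcal L$.*

*Proof.* We show by backward induction on $t$ that
$$U^*_t(x)-U_t^*(x+1)\le(T-t)\beta\qquad\text{whenever }T-t\le x<2\Lambda t.\tag{6}$$
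The case $t=T$ is trivial. For $t<T$ we have $1\le x<\mathbb D$, so $\mathbb P[D=x]\le\beta$.

Let $c=c_x^{U^*_{t+1}}$, take any monotone $\pi$, and post $\pi\vee c$ in state $x+1$. The next state is $x+L$ or $x$. The induction hypothesis applies at both $x+L-1$ and $x-1$, and gives
$$U_t^*(x+1)\ge U^*_{t+1}(x-1)+G_{x+1}(\pi,c)-(T-t-1)\beta .$$
Also $G_{x+1}(\pi,c)\ge G_x(\pi,c)-\beta$. Taking the supremum over $\pi$ proves (6).

The cost in the lemma is a sum of $\ell\le2\Lambda$ consecutive differences of $U^*_{t+1}$, all covered by (6). It is therefore at most $2\Lambda T\beta=2T\alpha/w\le960J\alpha<1/4$. ∎

Let $p_t$ be the effective menu posted at step $t$, capped at $1$.

**Lemma 14.** *For every $\theta$ and every policy started in state $0$,*
$$U_0^*(0)-\mathbb E\,\mathsf{CmlRev}\ \ge\ \frac1{16m}\,\mathbb E\sum_{t<T:\ S_t>T}\ \sum_{a=1}^m|p_t(a)-\tau(a,S_t)| .$$

*Proof.* Apply (3) with $W_t=U_t^*$, and write $c_t=c_{S_t}^{U^*_{t+1}}$. By Lemma 1, the left side is at least
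$$\mathbb E\sum_{t<T}\big(\Gamma_{S_t}(c_t)-G_{S_t}(p_t,c_t)\big).$$
Every term is nonnegative. When $S_t>T$, bound $\Gamma_{S_t}$ from below using the monotone menu $\tau(\cdot,S_t)$.

By (5), a length with price $p$, cost $c$ and threshold $\tau$ contributes $\phi(p)/m$ to $G_{S_t}$, where $\phi(p)=(p-c)_+(1-\max\{p,\tau\})$. Here $c\le1/4$ by Lemma 13, and $\tau\in[3/4,7/8]$. The slope of $\phi$ is at most $-1/4$ on $[\tau,1]$ and at least $1/8$ on $[c,\tau]$. On $[0,c]$ we have $\phi=0$, while $\phi(\tau)\ge1/16$. Thus $\phi(\tau)-\phi(p)\ge|p-\tau|/16$ for all $p\in[0,1]$. ∎

### B.3 Recovering the Hidden Bits

Suppose, for a contradiction, that an algorithm meets the revenue guarantee for every $\theta$ and that $n+T\le2000mJ^3$. Write $\mathbb P_\theta$ for probabilities under $Q_\theta$.

**A good policy visits the relevant states.** The constant price $7/8$ sells with probability $1/8$ in every reachable state, so $U_0^*(0)\ge7T/64$. Each sale pays at most $1$, so the algorithm makes at least $(7/64-\varepsilon)T\ge T/10$ sales in expectation during the run. Let $\mathcal E$ be the event that it makes at least $T/20$. Since it makes at most $T$, we have $\mathbb P_\theta[\mathcal E]\ge1/20$ for every $\theta$.

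A sale raises the state by at least $\Lambda$, and any other step lowers it by at most $1$. Using $\Lambda\ge80$, on $\mathcal E$ we get
$$S_T\ge\Lambda T/20-T\ge T+\Lambda T/40\ge T+3JP .$$
For each $b$, consider the interval of states $I_b=[\,T+(3b+1)P,\ T+(3b+2)P\,)$. On it,
$$\tau(a,s)=\tfrac34+\alpha\big(a+y(s)+\theta_{ab}\big).$$
Split $I_b$ into $w$ pieces of $2\Lambda$ consecutive states. The state rises by at most $2\Lambda$ per step, so on $\mathcal E$ every piece is visited before time $T$.

**Its prices estimate $\theta$.** Draw $\rho$ uniformly from $\{1,\dots,w\}$, independently of everything else. On $\mathcal E$, let $t_b$ be the first visit to the $\rho$-th piece of $I_b$, and set
$$\hat\theta_{ab}=\mathbf 1\big\{p_{t_b}(a)\ge\tfrac34+\alpha\big(a+y(S_{t_b})+\tfrac12\big)\big\}.$$
If $\hat\theta_{ab}\ne\theta_{ab}$, this price misses the threshold by at least $\alpha/2$. Different pieces correspond to different steps, so Lemma 14 gives, for every $\theta$,
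$$\varepsilon T\ge\frac{w\alpha}{32m}\sum_{a,b}\mathbb P_\theta[\mathcal E,\ \hat\theta_{ab}\ne\theta_{ab}].\tag{7}$$

**The observations do not determine $\theta$.** For each job, whether sampled or met during the run, let $O=a$ if it accepts and has true length $\Lambda+a$, and let $O=0$ if it declines. The *transcript* consists of these outcomes, the algorithm's randomness and $\rho$. It determines everything the algorithm sees, as well as $\mathcal E$ and $\hat\theta$. Divergences below are between laws of the transcript.

Let $\theta^{ab}$ be $\theta$ with bit $(a,b)$ flipped. Fix a menu and a delay $s$. By (5), the laws of $O$ under $\theta$ and $\theta^{ab}$ agree unless $3b<y(s)<3b+3$. If they differ, they do so only at the outcomes $a$ and $0$, by at most $\alpha/m$ each. In that case the effective price for $a$ is below $7/8$, so under both laws outcome $a$ has probability at least $1/(8m)$. Outcome $0$ has probability at least $3/4$. Bounding relative entropy by the $\chi^2$ divergence, one job contributes at most
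$$(\alpha/m)^2\,(8m+4/3)\le10\alpha^2/m .$$
Each delay concerns at most one $b$. The chain rule for relative entropy therefore gives
$$\sum_{a,b}\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{ab}})\le10\alpha^2(n+T).$$
By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and concavity of the square root,
$$\frac1{mJ}\sum_{a,b}\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{ab}})\le\sqrt{\frac{5\alpha^2(n+T)}{mJ}}\le\frac1{40}.$$

For each $\theta$, $a$ and $b$,
$$\mathbb P_\theta[\mathcal E,\ \hat\theta_{ab}\ne\theta_{ab}]+\mathbb P_{\theta^{ab}}[\mathcal E,\ \hat\theta_{ab}=\theta_{ab}]\ \ge\ \mathbb P_\theta[\mathcal E]-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{ab}}).$$
Average over uniform $\theta$, $a$ and $b$. The two terms on the left have the same average, which is therefore at least $\frac12(\frac1{20}-\frac1{40})=\frac1{80}$. Averaging (7) over $\theta$ now yields
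$$\varepsilon T\ \ge\ \frac{w\alpha J}{2560}\ \ge\ \frac{T}{480\cdot4000\cdot2560\,J}\ >\ \frac{c_0T}{J}\ \ge\ \varepsilon T .$$
This contradiction proves part 2 of Theorem 11. ∎
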